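# How Far Apart Are Two Loss Curves of SGD? Sharp Run-to-Run Fluctuations for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent runs of constant step size stochastic gradient descent (SGD) produce different loss curves, and we ask how different they can be. We consider smooth convex losses and gradient noise that is close to Gaussian, with a covariance that may depend on the parameter. If the noise has effective rank $r$ and the step size is at most of order $1/\operatorname{Tr}H_f$, we show that the loss at step $T\ge r$ fluctuates by an $O(r^{-1/4}\log T)$ fraction of the noise floor plus the mean excess loss. No strong convexity or data model is needed, and the exponent $1/4$ cannot be improved. For Langevin dynamics in dimension $p$ started at a minimizer, we find the exact order of the worst-case variance of the loss. It is $p^{3/2}$, although the variance at equilibrium never exceeds $p$.

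## 1 Introduction

Li, Gu, Zhou, Chen and Banerjee [1] repeated SGD 10,000 times on each of several problems and followed the quantiles of the training loss. Their Theorem 2 addresses the spread between these quantiles. It compares $f(\theta_T)-\mathbb Ef(\theta_T)$ with a Brownian motion, whose size is $\sqrt T$. In this paper we look for the actual size of the spread, through three questions.

First, *does the Brownian comparison hold?* As stated, it does not. A smooth Lipschitz non-convex loss can fluctuate at scale $T$ (Proposition 1). We therefore turn to convex losses.

Second, *does convexity make the loss curve nearly deterministic in high dimension?* With step size $\eta$ and noise covariance $\Sigma$, convergence theory places the excess loss below a noise floor of order $\eta\operatorname{Tr}\Sigma$, up to logarithms and an initialization term. It does not say whether two runs agree to a small fraction of that floor. We prove that they do, over horizons exponentially long in a power of the effective rank (Theorem 1). The result covers the parameter-dependent noise model of [1].

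Third, *what is the right rate?* Equilibrium theory suggests a relative error of $p^{-1/2}$ in dimension $p$. The worst case is instead $p^{-1/4}$ (Theorems 2 and 3).

Section 2 reviews earlier work and Section 3 gives the setting. Section 4 treats SGD, and Section 5 treats Langevin dynamics and sharpness. All proofs are in the appendix.

## 2 Related Work

**Last iterate of SGD.** Upper bounds on $f(\theta_T)-\inf f$ for convex losses are known in expectation and with high probability [2, 3, 4]. They are at least of the order of the noise floor, so they do not separate the fluctuation from the mean. Concentration of the iterates is studied under strong convexity in [5] and under strict contraction in [6]. We borrow the restart of the comparison at late times from [2], and the variance decomposition for Lipschitz functions from [6].

**Reproducibility and deterministic risk curves.** The works [7, 8] bound the distance between the parameters of two runs, which can grow like $\sqrt T$. The works [9, 10] show that the risk follows a deterministic curve, and they compute it. They treat least squares or models with Gaussian data, for a number of steps proportional to the dimension. We do not compute the curve, but we need no such structure and we allow far longer horizons.

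**Varentropy.** If $X$ has density proportional to $e^{-f}$ with $f$ convex on $\mathbb R^p$, then $\operatorname{Var}f(X)\le p$. This sharp bound is due to Nguyen and to Wang; see [11]. Out of equilibrium, Salez [12] bounds the variance of the *relative* log-density by a local Poincaré inequality. We use that step together with the dimensional convexity of entropy [13]. We know of no earlier dimension-only bound of the right order for the loss itself at finite times. Our coupling of diffusions run at different speeds is related to the space-time Wasserstein estimates of Kuwada [14].

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $W_2$ for the Wasserstein distance. The letters $c,C$ denote positive absolute constants. The loss $f:\mathbb R^p\to\mathbb R$ has Hessian $H_f$ and finite infimum $f^*$. Put
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad R_s(x)=\min_z\Big\{f(z)-f^*+\frac{|z-x|^2}{2s}\Big\}.$$
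Thus $R_s(x)\le f(x)-f^*$, and $R_s(x)\le|x-\theta^*|^2/(2s)$ for any minimizer $\theta^*$.

SGD starts at a fixed $\theta_0$ and follows
$$\theta_{t+1}=\theta_t-\eta\,(\nabla f(\theta_t)-\xi_t).$$
Given the past, $\xi_t$ has law $Q_{\theta_t}$, with mean zero and covariance $\Sigma(\theta_t)$. The *spherical model* of [1] takes $\xi_t=\Sigma(\theta_t)^{1/2}g_t$, with $g_t$ uniform on the sphere of radius $\sqrt p$.

**Assumption 1 (Convexity).** The loss is $C^2$ with $0\preceq H_f\preceq LI$, and $\eta\le1/(8L)$. There are a factorization $\Sigma=\sigma\sigma^\top$ and a number $N>0$, the *noise floor*, such that for all $x,y$,
$$W_2^2(Q_x,Q_y)\le\|\sigma(x)-\sigma(y)\|_F^2\le2L\,D_f(x,y),\qquad \eta\operatorname{Tr}\Sigma(x)\le N+\tfrac12(f(x)-f^*).$$

The conditions on the noise hold with $N=\eta\operatorname{Tr}\Sigma$ if $Q_x$ does not depend on $x$. They also hold if $f$ is an average of convex $L$-smooth losses and $\Sigma$ is the mini-batch covariance. In that case the noise may be mini-batch, Gaussian or spherical, and any positive $N\ge2\eta\operatorname{Tr}\Sigma(\theta^*)$ works (Appendix A).

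Set $V(x)=N+f(x)-f^*$.

**Assumption 2 (Spread-out noise).** There is $\epsilon>0$ such that, for all $x,y$, each of
$$\eta\|\Sigma(x)\|_2,\qquad \eta^2\operatorname{Tr}\big(H_f(y)\Sigma(x)\big),\qquad \eta\,W_2^2\big(Q_x,\mathcal N(0,\Sigma(x))\big)\tag{1}$$
is at most $\epsilon V(x)$.

## 4 Deviation of the Loss Process

### 4.1 Non-convex losses

Theorem 2 of [1] implies that $\mathbb P(|f(\theta_T)-\mathbb Ef(\theta_T)|\ge T/2)$ is exponentially small in $T$ whenever the gradient, Hessian and covariance are bounded. Its proof treats the centered loss increments as if their drifts were independent of the past. The conclusion fails.

**Proposition 1.** Let $p=\eta=\Sigma=1$ in the spherical model. For every $T$ there is a smooth $f\ge0$ with $|f'|\le2$ and $|f''|\le4$ such that $\mathbb P(|f(\theta_T)-\mathbb Ef(\theta_T)|\ge T-7)\ge1/2$.

### 4.2 Convex losses

We measure fluctuations against the mean level
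$$\bar V_T=\frac1T\sum_{t<T}\mathbb EV(\theta_t)+\max_{T/2\le t\le T}\mathbb EV(\theta_t).$$

**Theorem 1.** Under Assumptions 1 and 2, for every integer $T\ge1/\epsilon$,
$$\mathbb E\,|f(\theta_T)-\mathbb Ef(\theta_T)|\le C\,\epsilon^{1/4}\log(2\epsilon T)\,\bar V_T.\tag{2}$$
If moreover $\epsilon^{1/4}\log(2\epsilon T)\le c$, then $\bar V_T\le C\,(N+R_{\eta T}(\theta_0))$.

By Markov's inequality, the gap between the 10th and 90th percentiles of the loss also obeys (2). Once the initialization term is below the noise floor, this gap is $o(N)$ as $\epsilon\to0$, provided $\log T=o(\epsilon^{-1/4})$.

The difficulty is that two runs need not approach each other, and Lipschitz bounds on $f$ lose a factor $\sqrt T$. We instead run two copies of the limiting diffusion on slightly different clocks. The difference of their losses then appears in the derivative of their squared distance. The laws of both copies move slowly, so this derivative cannot be very negative, and the two losses must be close.

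### 4.3 Effective rank and logistic regression

**Corollary 1.** Consider Gaussian noise or the spherical model.

(a) Suppose that Assumption 1 holds, and that $\eta\operatorname{Tr}H_f\le1$ and $\operatorname{Tr}\Sigma\ge r\|\Sigma\|_2$ everywhere. Then Theorem 1 holds with $\epsilon=2/r$.

(b) Consider logistic regression with $|x_i|\le1$, arbitrary labels, the covariance of batch size $m$, and $\eta\le1/2$. Let $\hat C=\frac1n\sum_ix_ix_i^\top\neq0$. Then Theorem 1 holds with $N=\eta\operatorname{Tr}\hat C/m$ and $\epsilon=2\|\hat C\|_2/\operatorname{Tr}\hat C$.

For least squares and other generalized linear models with $L$-smooth sample losses, each sample Hessian has rank at most one. So $\eta\operatorname{Tr}H_f\le1$ is automatic there.

## 5 Langevin Dynamics and Sharpness

For isotropic noise in continuous time, the logarithm can be removed and the variance controlled. Consider
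$$dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0=x.\tag{3}$$
The noise floor is $N=2p$.

**Theorem 2.** Let $f$ be convex, $C^2$ and bounded below, with bounded Hessian. For every $t>0$,
$$\operatorname{Var}f(X_t)\le C\Big(p\sqrt{p+R_t(x)}+R_t(x)\Big).$$
In particular, $\operatorname{Var}f(X_t)\le Cp^{3/2}$ at all times if $x$ is a minimizer.

**Theorem 3.** For every large $p$ there is a smooth convex $f$ with bounded Hessian, minimized at $0$, with the following properties.

(a) The solution of (3) from $0$ satisfies $\mathbb E|f(X_1)-\mathbb Ef(X_1)|\ge cp^{3/4}$.

(b) SGD from $0$ with $\eta=p^{-6}$ and $Q_x=\mathcal N(0,2I/\eta)$ satisfies Assumptions 1 and 2 with $N=2p$ and $\epsilon=1/p$. At $T=p^6$,
$$\mathbb E|f(\theta_T)-\mathbb Ef(\theta_T)|\ge c\,\epsilon^{1/4}\bar V_T.$$

So the worst-case variance from a minimizer has order exactly $p^{3/2}$, and the exponent in (2) is optimal.

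The example is a smoothed maximum of two walls. One block of coordinates moves fast and the other diffuses freely until it meets its wall. When the slow block climbs that wall, the fast block gains room, and the gain in entropy almost cancels the restoring force. The wall therefore converts the slow block's randomness into loss while hardly pushing back.

## 6 Conclusions

For convex losses with spread-out noise, the loss curve of SGD is reproducible far below the noise floor, and the worst-case rate is the fourth root of the effective rank. Three questions remain open. We do not know whether the logarithm in (2) is necessary. We bound moments and do not obtain exponential tails. Finally, the third condition in (1) requires nearly Gaussian noise, which genuine small mini-batches need not provide.

## References

[1] X. Li, Q. Gu, Y. Zhou, T. Chen, A. Banerjee. Hessian based analysis of SGD for deep nets: dynamics and generalization. arXiv:1907.10732.

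[2] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. ICML, 2013.

[3] Z. Liu, Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. ICLR, 2024.

[4] M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

[5] I. Merad, S. Gaïffas. Convergence and concentration properties of constant step-size SGD through Markov chains. arXiv:2306.11497.

[6] A. Joulin, Y. Ollivier. Curvature, concentration and error estimates for Markov chain Monte Carlo. Ann. Probab., 2010.

[7] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, G. Shamir. Reproducibility in optimization. NeurIPS, 2022.

[8] M. E. Dahl, A. Paudice, C. Svendsen. High-probability reproducibility of the stochastic subgradient method. arXiv:2612.30234.

[9] C. Paquette, E. Paquette, B. Adlam, J. Pennington. Homogenization of SGD in high-dimensions. arXiv:2205.07069.

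[10] E. Collins-Woodfin, C. Paquette, E. Paquette, I. Seroussi. Hitting the high-dimensional notes. arXiv:2308.08977.

[11] M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. arXiv:1508.04093.

[12] J. Salez. Cutoff for non-negatively curved diffusions. arXiv:2501.01304.

[13] M. Erbar, K. Kuwada, K.-T. Sturm. On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces. Invent. Math., 2015.

[14] K. Kuwada. Space-time Wasserstein controls and Bakry–Ledoux type gradient estimates. Calc. Var. PDE, 2015.

[15] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[16] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

## Appendix A. Examples

**Assumption 1 for finite sums.** Let $f=\frac1n\sum_if_i$ with each $f_i$ convex and $L$-smooth. Let $\sigma$ have columns $(\nabla f_i-\nabla f)/\sqrt{nm}$. Averaging $|\nabla f_i(x)-\nabla f_i(y)|^2\le2LD_{f_i}(x,y)$ gives the bound on $\sigma(x)-\sigma(y)$. Taking $y=\theta^*$ gives $\operatorname{Tr}\Sigma(x)\le2\operatorname{Tr}\Sigma(\theta^*)+4L(f(x)-f^*)$.

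For mini-batches drawn with replacement, use the same indices at $x$ and $y$ to get the Wasserstein bound. For Gaussian noise, use the same standard Gaussian vector. For spherical noise, couple $\Sigma(x)^{1/2}g$ with $\Sigma(y)^{1/2}Og$, where $O$ is orthogonal. The best $O$ has cost $W_2^2(\mathcal N(0,\Sigma(x)),\mathcal N(0,\Sigma(y)))$, so the Gaussian bound applies.

**Proof of Corollary 1.** Write $g=\sqrt p\,\gamma/|\gamma|$ with $\gamma$ standard Gaussian. Then
$$\mathbb E|\Sigma^{1/2}(g-\gamma)|^2=\frac{\operatorname{Tr}\Sigma}p\,\mathbb E(|\gamma|-\sqrt p)^2\le2\|\Sigma\|_2.$$
Hence, if $\eta\operatorname{Tr}H_f\le1$, all three quantities in (1) are at most $2\eta\|\Sigma(x)\|_2$. In (a) this is at most $2V(x)/r$. In (b), use $L=1/4$, $\operatorname{Tr}H_f\le1/4$ and $\Sigma\preceq\hat C/m$. ∎

**Proof of Proposition 1.** Here $\xi_t=\pm1$. Take $\theta_0=0$ and $f'(0)=0$. Let $f'=-2$ on $[1,3T]$, $f'=2$ on $[-4,-1]$, and $f'=0$ outside $[-5,3T+1]$. Interpolate smoothly within the stated bounds, and add a constant to make $f\ge0$.

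If $\theta_1=1$, each later step up to time $T$ moves right by $1$ or $3$, so $f(\theta_T)\le f(0)-2T+4$. If $\theta_1=-1$, the iterates stay in $(-\infty,-1]$, so $f(\theta_T)\ge f(0)-10$. Both events have probability $1/2$, and the two ranges are $2T-14$ apart. ∎

## Appendix B. Proof of Theorem 1

Replace $f$ by $(f-f^*)/N$ and $\theta$ by $\theta/\sqrt{\eta N}$. We may then assume $\eta=N=1$, $f^*=0$, $V=1+f$ and $H_f\preceq I/8$. In these units,
$$|\nabla f(x)-\nabla f(y)|^2\le\tfrac14D_f(x,y),\qquad\|\sigma(x)-\sigma(y)\|_F^2\le\tfrac14D_f(x,y),\qquad\operatorname{Tr}\Sigma\le1+\tfrac12f.\tag{4}$$

### B.1 The diffusion on two clocks

The diffusion *with clock $a$* solves $dX=-a\nabla f(X)\,dt+\sqrt a\,\sigma(X)\,dW$. Its coefficients are Lipschitz. For clock $1$ and starting point $x$, let $\rho_s^x$ be its law at time $s$, and put
$$u_s(x)=\int f\,d\rho_s^x,\qquad\bar u_s(x)=\frac1s\int_0^su_t(x)\,dt,\qquad v_s(x)=\limsup_{h\downarrow0}\frac{W_2(\rho^x_{s+h},\rho^x_s)}h.$$
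With clock $a$, the law at time $s$ is $\rho^x_{as}$.

**Lemma 1.** If $X$ and $Y$ have clocks $a$ and $b$ and share the same $W$, then
$$\frac d{dt}\mathbb E|X-Y|^2\le2(a-b)\,\mathbb E[f(Y)-f(X)]+2(\sqrt a-\sqrt b)^2\,\mathbb E[1+\tfrac12f(Y)].$$

*Proof.* In Itô's formula the drifts contribute
$$2(a-b)(f(Y)-f(X))-2aD_f(Y,X)-2bD_f(X,Y).$$
The noise contributes
$$\|\sqrt a\,\sigma(X)-\sqrt b\,\sigma(Y)\|_F^2\le\tfrac a2D_f(Y,X)+2(\sqrt a-\sqrt b)^2\operatorname{Tr}\Sigma(Y).$$
Add the two and use (4). ∎

**Lemma 2.** For $s>0$, we have $\bar u_s(x)\le\frac23(2R_s(x)+1)$ and
$$s\,v_s(x)^2+2u_s(x)\le3R_s(x)+2\le3V(x).$$

*Proof.* For fixed $z$, convexity gives $\frac d{dt}\mathbb E|X_t-z|^2\le2f(z)+1-\frac32u_t$. Integrate and minimize over $z$ to obtain the first claim.

Next apply Lemma 1 with $X_0=Y_0=x$, $a=1+\delta$ and $b=1$:
$$W_2^2(\rho^x_{(1+\delta)s},\rho^x_s)\le2\delta\int_0^s(u_t-u_{(1+\delta)t})\,dt+\frac{\delta^2s}2\Big(1+\frac{\bar u_s}2\Big).$$
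By a change of variables, the integral is $\delta s(\bar u_s-u_s)+o(\delta)$. Divide by $\delta^2s$ and let $\delta\downarrow0$. This gives $sv_s^2+2u_s\le\frac94\bar u_s+\frac12$, and the first claim finishes the proof. ∎

**Lemma 3.** Let $0<s\le t$, $0<\kappa\le1/2$ and $U=V(x)+V(y)$. Then
$$|u_s(x)-u_t(y)|\le C\kappa U+\frac C{\kappa^3}\Big(\frac{|x-y|^2}s+U\,\frac{(t-s)^2}{s^2}\Big),\tag{5}$$
$$|\bar u_s(x)-\bar u_s(y)|\le C\kappa U+\frac{|x-y|^2}{2\kappa s}.\tag{6}$$

*Proof.* Let $\omega=W_2(\rho^x_s,\rho^y_t)$ and $v=\sqrt{3U/s}$. By Lemma 2, both curves of laws have speed at most $v$ from time $s$ on. Together with Lemma 1 for $a=b=1$, this gives $\omega\le|x-y|+(t-s)v$.

Start $(X,Y)$ from an optimal coupling of the two laws, where $X$ has the law with the larger mean loss. Use clocks $1+\kappa$ and $1$. By the triangle inequality,
$$(\mathbb E|X_h-Y_h|^2)^{1/2}\ge\omega-3vh-o(h).$$
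So the derivative in Lemma 1 is at least $-6\omega v$ at time zero. Therefore
$$2\kappa\,|u_s(x)-u_t(y)|\le C\kappa^2U+6\omega v.$$
Since $\omega v/\kappa\le C(\kappa U+\omega^2/(\kappa^3s))$, we obtain (5).

For (6), integrate Lemma 1 from $X_0=x$ and $Y_0=y$, with $a=1$ and $b=1-\kappa$:
$$0\le|x-y|^2+2\kappa\int_0^s(u_{bt}(y)-u_t(x))\,dt+2\kappa^2\int_0^s(1+u_{bt}(y))\,dt.$$
As $u\ge0$,
$$\int_0^su_{bt}(y)\,dt\le(1+2\kappa)\,s\,\bar u_s(y).\tag{7}$$
Divide by $2\kappa s$, use Lemma 2, and then exchange $x$ and $y$. ∎

### B.2 The discrete chain

In this subsection SGD starts at an arbitrary point $x$. Lemmas 4 and 5 use only the last two bounds in (1).

**Lemma 4.** $\mathbb EV(\theta_1)\le(1+2\epsilon)V(x)-\frac12|\nabla f(x)|^2$.

*Proof.* Let $y=x-\nabla f(x)$, so that $f(y)\le f(x)-\frac12|\nabla f(x)|^2$. Write $\xi=\zeta+e$ with $\zeta\sim\mathcal N(0,\Sigma(x))$ and $\mathbb E|e|^2\le\epsilon V(x)$. By convexity,
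$$\mathbb Ef(y+\xi)-f(y)\le\tfrac12\mathbb ED_f(y+2\zeta,y)+\tfrac12\mathbb ED_f(y+2e,y).$$
Itô's formula and (1) bound the first term by $\epsilon V(x)$. Smoothness bounds the second by $\epsilon V(x)/8$. ∎

**Lemma 5.** Let $Y$ start at $x$ with clock $b\in(0,1]$. It can be coupled with SGD so that
$$\mathbb E|\theta_k-Y_k|^2\le2(1-b)\Big(\int_0^ku_{bt}(x)\,dt-\sum_{j<k}\mathbb Ef(\theta_j)\Big)+Cf(x)+C\big((1-b)^2+\epsilon\big)\sum_{j<k}\mathbb EV(\theta_j).$$

*Proof.* Consider one step, conditionally on the current pair $(\theta,Y_0)$. Let $W$ drive $Y$ during this unit of time. Draw $\xi$ given $\sigma(\theta)W_1$ from an optimal coupling. Then $\xi=\sigma(\theta)W_1+e$, with $\mathbb Ee=0$ and $\mathbb E|e|^2\le\epsilon V(\theta)$.

Put $\hat\theta_t=\theta-t\nabla f(\theta)+\sigma(\theta)W_t$, so that the next iterate is $\hat\theta_1+e$. Put $B_t=\mathbb ED_f(Y_t,\theta)$. We have
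$$\mathbb E\langle\nabla f(\theta),Y_t-\hat\theta_t\rangle=\mathbb Ef(Y_t)-f(\theta)-B_t+t|\nabla f(\theta)|^2,$$
$$\mathbb E\langle\nabla f(Y_t),\hat\theta_t-Y_t\rangle\le\mathbb E[f(\hat\theta_t)-f(Y_t)]\le f(\theta)+\tfrac\epsilon2V(\theta)-\mathbb Ef(Y_t),$$
$$\mathbb E\|\sigma(\theta)-\sqrt b\,\sigma(Y_t)\|_F^2\le\tfrac12B_t+2(1-b)^2V(\theta).\tag{8}$$
Itô's formula therefore gives, for $t\le1$,
$$\frac d{dt}\mathbb E|\hat\theta_t-Y_t|^2\le2(1-b)(\mathbb Ef(Y_t)-f(\theta))-\tfrac32B_t+2|\nabla f(\theta)|^2+\big(\epsilon+2(1-b)^2\big)V(\theta).\tag{9}$$

It remains to add $e$. The vector $\hat\theta_1-Y_1$ is a deterministic vector plus
$$\Delta=b\int_0^1(\nabla f(Y_t)-\nabla f(\theta))\,dt+\int_0^1(\sigma(\theta)-\sqrt b\,\sigma(Y_t))\,dW_t.$$
By (4) and (8), $\mathbb E|\Delta|^2\le\frac32\int_0^1B_t\,dt+4(1-b)^2V(\theta)$. Adding $e$ changes the mean squared distance by
$$2\,\mathbb E\langle e,\Delta\rangle+\mathbb E|e|^2\le\mathbb E|\Delta|^2+2\epsilon V(\theta).$$
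The terms in $B_t$ cancel against the integral of (9). Sum over the steps and use
$$\sum_{j<k}\mathbb E|\nabla f(\theta_j)|^2\le2f(x)+4\epsilon\sum_{j<k}\mathbb EV(\theta_j),$$
which follows from Lemma 4. ∎

**Lemma 6.** Suppose that $|\phi(y)-\phi(z)|\le\alpha(V(y)+V(z))+\beta|y-z|^2$ for all $y,z$. Then
$$\mathbb E|\phi(\theta_k)-\mathbb E\phi(\theta_k)|\le C\alpha\,\mathbb EV(\theta_k)+C\beta\epsilon\sum_{j<k}\mathbb EV(\theta_j).$$

*Proof.* By (4) and Assumption 1, steps from $y$ and $z$ can be coupled with mean squared distance at most $|y-z|^2$. So the transition operator preserves $1$-Lipschitz functions.

After one step from $y$, a $1$-Lipschitz function has variance at most $4\epsilon V(y)$. This follows from $\xi=\zeta+e$, the Gaussian Poincaré inequality and (1). Summing the variances of the Doob martingale increments gives
$$\operatorname{Var}\psi(\theta_k)\le\Lambda:=4\epsilon\sum_{j<k}\mathbb EV(\theta_j)$$
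for every $1$-Lipschitz $\psi$.

Let $\mu$ be a median of $\phi(\theta_k)$, and let $A=\{\phi\le\mu,\ V\le4\,\mathbb EV(\theta_k)\}$. Then $\mathbb P(\theta_k\in A)\ge1/4$. The function $\psi=\operatorname{dist}(\cdot,A)$ vanishes on $A$, so Cauchy–Schwarz gives $(\mathbb E\psi)^2\le\frac34\mathbb E\psi^2$. Hence $\mathbb E\psi(\theta_k)^2\le4\Lambda$. Comparing $\theta_k$ with points of $A$, we get
$$\mathbb E(\phi(\theta_k)-\mu)_+\le5\alpha\,\mathbb EV(\theta_k)+4\beta\Lambda.$$
The same argument applies to $-\phi$. ∎

If $\epsilon>1/64$, then (2) is trivial, and the hypothesis of the second claim fails for small $c$. So assume $\epsilon\le1/64$ and set
$$K=\lfloor1/(2\sqrt\epsilon)\rfloor\ge4,\qquad\kappa=K^{-1/2},\qquad S=K^2.$$
Then $\epsilon\le\kappa^4=1/S\le16\epsilon$ and $S\le T/4$.

**Lemma 7.** $\mathbb E|f(\theta_S)-u_S(x)|\le C\kappa V(x)$.

*Proof.* By Lemma 4, $\mathbb EV(\theta_j)\le CV(x)$ for $j\le S$. Write $\bar u=\bar u_K$. We prove three estimates, valid for every starting point $x$.

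(i) *$\bar u(x)\le f(x)+C\kappa V(x)$.* Indeed, Itô's formula and (1) give $\frac d{dt}u_t\le\frac\epsilon2(1+u_t)$, and $\epsilon K\le\kappa^2$.

(ii) *$\mathbb Ef(\theta_K)\le\bar u(x)+C\kappa V(x)$.* Apply Lemma 5 with $k=K$ and $b=1-\kappa$. Its left side is nonnegative. Divide by $2\kappa K=2/\kappa$ and use (7) to get
$$\frac1K\sum_{j<K}\mathbb Ef(\theta_j)\le\bar u(x)+C\kappa V(x).$$
By Lemma 4, $\mathbb Ef(\theta_K)\le\mathbb Ef(\theta_j)+C\kappa^2V(x)$ for every $j<K$.

(iii) *$\mathbb E|\bar u(\theta_k)-u_S(x)|\le C\kappa V(x)$ for $k\in\{S-K,S\}$.* By (6), Lemma 6 applies to $\bar u$ with $\alpha=\beta=C\kappa$. So $\bar u(\theta_k)$ is within $C\kappa V(x)$ of its mean in $L^1$. Lemma 5 with $b=1$ gives $\mathbb E|\theta_k-Y_k|^2\le CV(x)$. By (6), that mean is therefore within $C\kappa V(x)$ of
$$\mathbb E\bar u(Y_k)=\frac1K\int_k^{k+K}u_t(x)\,dt.$$
In this integral $|t-S|\le\kappa^2S$, so (5) gives $|u_t(x)-u_S(x)|\le C\kappa V(x)$.

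Now let $Z=f(\theta_S)-u_S(x)$. Estimate (i) at $\theta_S$, with (iii), gives $\mathbb EZ_-\le C\kappa V(x)$. Estimate (ii) started at $\theta_{S-K}$, with (iii), gives $\mathbb EZ\le C\kappa V(x)$. Finally, $|Z|=Z+2Z_-$. ∎

### B.3 Summing over time scales

Let $s_j=2^jS$, and let $J$ be the largest index with $s_J\le T/2$. Then $s_J>T/4$ and $J+2\le C\log(2\epsilon T)$. Define
$$M_j=u_{s_j}(\theta_{T-s_j}),\qquad0\le j\le J.$$
Lemma 7 and the Markov property give $\mathbb E|f(\theta_T)-M_0|\le C\kappa\bar V_T$.

For $s\ge S$, (5) shows that $u_s$ meets the hypothesis of Lemma 6 with $\alpha=C\kappa$ and $\beta=C/(\kappa^3s)$. Note that $\beta\le C\kappa$ and $\beta\epsilon\le C\kappa/s$.

Consider a chain started at $x$. Lemma 6 compares $u_s(\theta_s)$ with its mean. Lemma 5 with $b=1$, together with (5) and Lemma 2, compares that mean with $\mathbb Eu_s(Y_s)=u_{2s}(x)$. Hence
$$\mathbb E|u_s(\theta_s)-u_{2s}(x)|\le C\kappa\Big(V(x)+\mathbb EV(\theta_s)+\frac1s\sum_{i<s}\mathbb EV(\theta_i)\Big).$$
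Apply this with $s=s_j$ and $x=\theta_{T-2s_j}$, for $j<J$. All times involved lie in $[T/2,T]$, so $\mathbb E|M_j-M_{j+1}|\le C\kappa\bar V_T$. Thus
$$\mathbb E|f(\theta_T)-M_J|\le C\epsilon^{1/4}\log(2\epsilon T)\,\bar V_T.\tag{10}$$
Lemma 6, started at $\theta_0$ and with $s_J>T/4$, gives $\mathbb E|M_J-\mathbb EM_J|\le C\kappa\bar V_T$. This proves (2).

### B.4 The mean level

Write $R_t=R_t(\theta_0)$. Since $|\nabla f|^2\le f/4$, convexity and (4) give
$$\mathbb E|\theta_{j+1}-z|^2\le\mathbb E|\theta_j-z|^2+2f(z)+1-\mathbb Ef(\theta_j).$$
If $z$ attains $R_t$, then for all $k\le t$,
$$\mathbb E|\theta_k-z|^2+\sum_{j<k}\mathbb Ef(\theta_j)\le t\,(2R_t+1).\tag{11}$$

Let $\Gamma=\max_{1\le t\le T}\mathbb EV(\theta_t)/(1+R_t)$. Since $R_k\le2R_t$ for $k\ge t/2$, (11) yields $\bar V_t\le2(1+\Gamma)(1+R_t)$ for $t\le T$. It remains to bound $\Gamma$.

For $t<1/\epsilon$, Lemma 4 and (11) give $\mathbb EV(\theta_t)\le C(1+R_t)$. For $t\ge1/\epsilon$, use (10) at horizon $t$. By (11),
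$$\mathbb ER_{s_J}(\theta_{t-s_J})\le f(z)+\frac{\mathbb E|\theta_{t-s_J}-z|^2}{2s_J}\le5R_t+2,$$
so Lemma 2 gives $\mathbb EM_J\le C(1+R_t)$. Altogether $\Gamma\le C+Cc\,(1+\Gamma)$. Hence $\Gamma\le C$ when $c$ is small. ∎

## Appendix C. Proof of Theorem 2

By mollification we may assume that $f$ is smooth. By continuity it suffices to treat almost every $t$. Let $\rho$ be the density of $X_t$. Put $h=\log\rho+f$ and $I=\int|\nabla h|^2\rho$, and let $\mathcal S$ denote differential entropy. We use three standard facts.

1. Convexity of $f$ gives $\operatorname{Var}_\rho\phi\le2t\int|\nabla\phi|^2\rho$ and $W_2^2(\nu,\rho)\le4t\,\mathrm{KL}(\nu\|\rho)$. The first is the local Poincaré inequality. The second follows from the local log-Sobolev inequality and the Otto–Villani theorem [15, Chapters 4, 5, 9].
2. For almost every $t$, $I$ is the squared $W_2$-speed of the law of $X_t$ [16, Chapter 11].
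3. If $\rho$ has finite Fisher information, $\rho$ and $\nu$ have finite second moments, and $F$ is the optimal transport map from $\rho$ to $\nu$, then $\mathcal S(\nu)-\mathcal S(\rho)\le-\int\langle\nabla\rho,F-\mathrm{id}\rangle$ [16, Chapter 10].

Let $R=R_t(x)$. Fact 2 and Lemma 2, rescaled to $N=2p$, give $\mathcal J:=2tI\le6R+8p$. Fact 1 gives $\operatorname{Var}_\rho h\le\mathcal J$. Also, $\rho$ has finite Fisher information because $\nabla f\in L^2(\rho)$.

Let $\nu$ be $\rho$ conditioned on a set of probability $\delta$, and let $\ell=\log(1/\delta)=\mathrm{KL}(\nu\|\rho)$. Write $[\phi]=\mathbb E_\nu\phi-\mathbb E_\rho\phi$, and define $y$ by
$$py=\mathcal S(\nu)-\mathcal S(\rho)=[f]-[h]-\ell.\tag{12}$$
The dilation of $\nu$ by $e^{-y}$ has the same entropy as $\rho$, and its optimal map is $e^{-y}F$. Since $-\int\langle\nabla\rho,\mathrm{id}\rangle=p$, Fact 3 gives $-\int\langle\nabla\rho,F\rangle\ge pe^y$. Using $\nabla\log\rho=\nabla h-\nabla f$, convexity and Fact 1,
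$$p(e^y-1)\le\int\langle\nabla f-\nabla h,F-\mathrm{id}\rangle\rho\le[f]+\sqrt{2\mathcal J\ell}.\tag{13}$$

Let $g$ be the decreasing rearrangement of $|h-\mathbb E_\rho h|$ on $(0,1)$, and put
$$G(\delta)=\frac1\delta\int_0^\delta g+\ell+\sqrt{2\mathcal J\ell}.$$
The first term bounds $|[h]|$. By Hardy's inequality,
$$\|G\|_{L^2(0,1)}\le2\sqrt{\mathcal J}+\sqrt2+\sqrt{2\mathcal J}\le C\sqrt{p+R}.$$

Subtracting (12) from (13) gives $p(e^y-1-y)\le G$. Since $e^y-1-y\ge y^2/(2+|y|)$, we get $p|y|\le G+\sqrt{2pG}$. Then (12) yields
$$|[f]|\le2G(\delta)+\sqrt{2pG(\delta)}.$$
Choose the conditioning set where $f$ is largest, and then where it is smallest. This shows that the upper $\delta$-quantiles of $\pm(f-\mathbb E_\rho f)$ obey the same bound. Square their positive parts and integrate over $\delta$:
$$\operatorname{Var}_\rho f\le16\|G\|_{L^2}^2+8p\|G\|_{L^2}\le C\big(p\sqrt{p+R}+R\big).\qquad∎$$

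## Appendix D. Proof of Theorem 3

**The loss.** Let $p=2d$. For odd $p$, add a coordinate on which $f$ does not depend. Let $U_1,U_2$ be independent, with a smooth density supported in $[0,1]$, and put
$$\Phi(a,b)=\mathbb E\max(a-U_1,\,b-U_2,\,0).$$
This function is smooth, convex and nondecreasing in each variable. Its values and partial derivatives satisfy:

- $\max(a,b,0)-1\le\Phi\le\max(a,b,0)$ and $\Phi_a+\Phi_b\le1$;
- $\Phi_a=0$ if $a\le0$, and $\Phi_b=0$ if $b\le0$;
- $\Phi_a=1$ and $\Phi_b=0$ if $a\ge b_++1$.

With $w=d^{3/4}/100$, define
$$f(y,z)=\Phi\big(d|y|-d,\ w(|z|-\sqrt{2d})\big),\qquad y,z\in\mathbb R^d.$$
Then $f$ is smooth, convex and $Cd$-Lipschitz. Moreover $H_f\preceq Cd^2I$ and $f(0)=0=f^*$.

Write $X=(Y,Z)$, and let $Z^0$ be $\sqrt2$ times the Brownian motion driving $Z$. Let $\tau_0$ be the first time at which $|Z^0|=\sqrt{2d}$. Then $Z=Z^0$ until $\tau_0$, and afterwards
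$$|Z_t-Z^0_t|\le w\int_{\tau_0}^t\Phi_b\,ds.\tag{14}$$

**The free motion.** The martingale $M_t=(|Z_t^0|^2-2dt)/\sqrt{8d}$ has quadratic variation tending to $t^2$ as $d\to\infty$. So $M$ is tight in $C[0,1]$, and
$$G:=|Z_1^0|-\sqrt{2d}=M_1+o_{\mathbb P}(1)$$
converges in law to $\mathcal N(0,1)$. Concavity of the square root gives $|Z_t^0|-\sqrt{2d}\le M_t-\sqrt{d/2}\,(1-t)$. By tightness, with probability $1-o(1)$,
$$|Z^0_t|-\sqrt{2d}\le G+\tfrac15-\tfrac15\sqrt d\,(1-t)\qquad\text{for all }t\le1.\tag{15}$$

**Runs with small loss.** If $G\le-1$ and (15) holds, then $\tau_0>1$. On this event $Y$ coincides up to time $1$ with the solution $Y^0$ for the potential $\Phi(d|y|-d,0)$, and $f(X_1)\le(d|Y^0_1|-d)_+$.

The one-dimensional diffusion $d|Y^0|$ starts at $0$, so it is stochastically dominated by its invariant law. That law has density proportional to $q^{d-1}e^{-\Phi(q-d,0)}$. On $q\ge d+1$, this is proportional to the density of a $\mathrm{Gamma}(d,1)$ variable $\gamma_d$. Since $w/\sqrt d\to\infty$,
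$$\mathbb P(d|Y_1^0|>d+w/4)\le\frac{\mathbb P(\gamma_d>d+w/4)}{\mathbb P(\gamma_d\ge d+1)}\to0.$$
As $\mathbb P(G\le-1)\to0.158\ldots$, we have $\mathbb P(f(X_1)\le w/4)\ge1/10$ for large $d$.

**The force of the wall.** Let $\tau_1$ be the earlier of $\tau_0+11/\sqrt d$ and the first time at which $|Z|=\sqrt{2d}+3$. The process $q_t=d|Y_t|$ has drift $d^2\big(\frac{d-1}q-\Phi_a\big)$ and quadratic variation rate $2d^2$. Before $\tau_1$, we have $\Phi_b=0$ whenever $q\ge q_*:=d+3w+1$.

Choose a smooth concave $\psi$ with $\psi(0)=0$, $\psi'=1$ on $[0,q_*]$, $\psi'=0$ beyond $q_*+\sqrt d$, and $\psi''\ge-2/\sqrt d$. For large $d$, $0\le\psi\le2d$. Before $\tau_1$ we have $\psi'\Phi_b=\Phi_b$ and $-\Phi_a\ge\Phi_b-1$. So the drift of $\psi(q_t)$, divided by $d^2$, is
$$\psi'\Big(\frac{d-1}q-\Phi_a\Big)+\psi''\ge\Phi_b-\frac{3w+2+\sqrt d}d-\frac2{\sqrt d}\ge\Phi_b-\frac{4w}d.$$
Optional stopping between $\tau_0$ and $\tau_1$ gives
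$$\mathbb E\Big[w\int_{\tau_0}^{\tau_1}\Phi_b\,dt\Big]\le\frac{2w}d+\frac{44w^2}{d^{3/2}}=0.0044+o(1).$$
By (14) and Markov's inequality, for large $d$ and with probability at least $0.99$,
$$|Z_t-Z_t^0|\le\tfrac12\qquad\text{for all }t\le\tau_1.\tag{16}$$

**Runs with large loss.** Suppose that $1\le G\le2$ and that (15) and (16) hold. By (15), $\tau_0\ge1-11/\sqrt d$. Also $|Z_t|\le\sqrt{2d}+2.7$ for $t\le\min(\tau_1,1)$. Together these force $\tau_1\ge1$. Hence $|Z_1|\ge\sqrt{2d}+\frac12$, and $f(X_1)\ge w/2-1$. As $\mathbb P(1\le G\le2)\to0.135\ldots$, this event has probability at least $1/10$ for large $d$.

The two kinds of runs give $\mathbb E|f(X_1)-\mu|\ge(w/4-1)/10$ for every real $\mu$. This proves (a).

**Discrete time.** Take $L=Cp^2$. For large $p$, Assumptions 1 and 2 hold with $N=2p$ and $\epsilon=1/p$. The last two bounds in (1) hold even with $\eta L$ in place of $\epsilon$. Apply Lemma 5 with this value and $b=1$, and use (11) with $R_t=0$. In the original units,
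$$\mathbb E|\theta_T-X_1|^2\le C\,\eta N\cdot\eta LT\le Cp^{-3}.$$
Since $f$ is $Cp$-Lipschitz, $\mathbb E|f(\theta_T)-f(X_1)|\to0$. So $\mathbb E|f(\theta_T)-\mathbb Ef(\theta_T)|\ge cp^{3/4}$. Finally, $\epsilon^{1/4}\log(2\epsilon T)\to0$, so Theorem 1 gives $\bar V_T\le Cp$. This proves (b). ∎
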